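# Fixed-Design Weighting Is Near-Optimal for Computationally Bounded Learners in Known-Model Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simple regret in causal bandits with $K$ explicitly listed actions, where every mechanism except the reward is known and the learner is a Boolean circuit of bounded size. Take any such model and any closed convex reward class symmetric about $1/2$, for instance all reward functions. We show, with no complexity assumption, that any adaptive learner can be replaced by one that samples from a fixed design and ranks actions by weighted averages. The cost is a constant factor in regret, a factor $O(\log K)$ in rounds, and a polynomial in size. The weights are advice that depends on the model.

We then ask when weights can be computed from a description of the model. For efficiently generated models and rewards, with observed reward parents, constant overlap and constant accuracy, polynomial-size learners can always succeed in $O(\log K)$ rounds if and only if non-uniform, infinitely-often public-key encryption does not exist.

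## Introduction

A decision maker who knows how her actions move the causes of an outcome can learn about one action while taking another. The manuscript [S] that we start from makes this precise for the parallel bandit, in which independent binary causes determine the reward through an arbitrary function. Its method is to explore without regard to the rewards, estimate each action by a weighted average, and commit. The regret then depends mainly on the imbalance of the causes rather than their number.

Lattimore, Lattimore and Reid (2016) extend the method to general graphs and suggest that it is close to minimax optimal. Their weights are ratios of marginal probabilities of the reward's parents. A causal model, however, supplies mechanisms, and its marginals may be infeasible to compute. A learner facing this difficulty might use other observed variables, adapt its experiments, or try to fit the reward function. How much is a given causal model worth to a learner with limited computation, and how should it be used?

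We show that, for simple regret and symmetric convex reward classes, the method of [S] remains near-optimal at every computational budget. Only the weights change. Moreover, a small learner exists exactly when every reward function that separates the actions can be predicted slightly better than chance by some small circuit. That circuit need not be learnable, and its size does not enter the number of rounds. Our second theorem concerns efficiently computable rewards at constant overlap and accuracy. It shows that the only obstacle to finding the weights is public-key encryption.

Earlier bounds for causal bandits with known interventional distributions treat those probabilities as given (Sen et al., 2017; Lu et al., 2020; Eldowa et al., 2024; Drazkowski et al., arXiv:2612.48989). Golowich, Moitra and Rohatgi (2024) prove cryptographic lower bounds for particular reinforcement learning problems. Without computational limits, it is classical that linear estimators are near-minimax over convex classes (Donoho, 1994; Juditsky and Nemirovski, 2009), and that adaptivity does not help for linear problems over symmetric ones (Gal and Micchelli, 1980). Our contribution is that these principles survive a bound on circuit size.

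Several ideas come from complexity theory. Lemma 2 is closest to Marcussen, Putterman and Vadhan (2025), who characterize efficient testing of product distributions by multicalibration. Our martingale proof also covers adaptive experiments. Corollary 6 is related to the regularity lemma of Trevisan, Tulsiani and Vadhan (2009) and to Kim et al. (2022). Theorem 7 is closest to the key-agreement dichotomy of Haitner et al. (2018). Its proof uses wiretap coding (Csiszár and Körner, 1978; Holenstein and Renner, 2005), the link between prediction and pseudoentropy (Vadhan and Zheng, 2012), and a Yao-style XOR argument.

## Problem Formulation

There are $K\ge2$ interventions on a known causal model with finitely many states. Let $Z$ be the parents of the reward, which may be hidden. Let $V\in\{0,1\}^n$ record the action and all observed variables other than the reward. The reward has no children and is never intervened on. Action $a$ induces a known law $P_a$ of $(V,Z)$. In each round $t$:

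1. The learner chooses $I_t\in\{1,\dots,K\}$.
2. The pair $(V_t,Z_t)$ is drawn from $P_{I_t}$.
3. The learner observes $V_t$ and $Y_t\sim\mathrm{Bernoulli}(\frac12+f(Z_t))$.

The unknown $f$ belongs to a compact convex class $\mathcal F$ of functions into $[-\frac12,\frac12]$, with $\mathcal F=-\mathcal F$. The class of all such functions gives the arbitrary rewards of [S]. Write
$$\mu_a(f)=E_a[f(Z)],\qquad \operatorname{gap}(f)=\max_a\mu_a(f)-\min_a\mu_a(f).$$
After $h$ rounds the learner recommends an action $\hat a$. Its simple regret is $\max_a\mu_a-\mathbb E\mu_{\hat a}$.

A *learner of size $s$* computes its actions and recommendation from fair coins and past observations, using Boolean circuits of total size $s$. The circuits may depend on the model, but not on $f$. Real outputs are binary fixed-point numbers. Until Section 2, "poly" denotes a universal polynomial in $s,h,K,n$ and $|\log\epsilon|$.

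A *design* is a distribution $\eta$ on actions whose probabilities are multiples of $2^{-\lceil\log_2 2K\rceil}$. Every distribution $\bar\eta$ admits a design $\eta\ge\bar\eta/2$: round $\bar\eta/2$ upwards and put the remaining mass anywhere. Write $E_\eta=\sum_a\eta_aE_a$ and $\|g\|^2=E_\eta g^2$.

## Results

We compare three properties of a model.

- **Learn**$(s,h,\epsilon)$. Some learner of size $s$ has simple regret at most $\epsilon$ after $h$ rounds, for every $f\in\mathcal F$.

- **Predict**$(s,h,\epsilon)$. There is a design $\eta$ such that, for every $f\in\mathcal F$ with $\operatorname{gap}(f)\ge\epsilon$, some size-$s$ circuit $g(V)\in[-\frac12,\frac12]$ satisfies
$$E_\eta[2fg-g^2]\ge 1/h.\tag{1}$$
The left side is the squared loss saved by predicting $Y$ with $\frac12+g(V)$ instead of $\frac12$.

- **Weight**$(s,h,\epsilon)$. There are a design $\eta$ and size-$s$ circuits $w_a(V)$ such that, for every $a$ and every $f\in\mathcal F$,
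$$E_\eta w_a^2\le\epsilon^2h,\qquad \big|E_\eta[w_af]-(\mu_a(f)-\mu_1(f))\big|\le\epsilon.\tag{2}$$

Section 1 shows that these are equivalent, up to the losses stated in the abstract. Section 2 considers learners that receive the model as input and cannot hold advice about it.

## 1 A Fixed Known Model

### 1.1 Bounding the Simple Regret

> **Algorithm 1: Fixed-design weighting**
>
> Input: a design $\eta$, weights $w_1,\dots,w_K$, and a batch size $h$.
>
> 1. Let $B$ be the least odd integer with $B\ge1+\log_2K$.
> 2. Play $B$ batches of $h$ rounds, drawing actions independently from $\eta$.
> 3. For each action $a$ and each batch, average $w_a(V_t)(Y_t-\frac12)$.
> 4. Recommend the action with the largest median of batch averages.

**Theorem 1.** *For every model and class $\mathcal F$ as above:*

1. *Learn$(s,h,\epsilon)$ implies Predict$(\mathrm{poly},64h,17\epsilon)$.*
2. *Predict$(s,h,\epsilon)$ implies Weight$(\mathrm{poly},h,2\epsilon)$.*
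3. *Weight$(s,h,\epsilon)$ implies Learn$(\mathrm{poly},Bh,7\epsilon)$, by Algorithm 1.*

*In particular, any size-$s$ learner with simple regret $\epsilon$ after $h$ rounds can be replaced by an instance of Algorithm 1 of size poly, with simple regret $O(\epsilon)$ after $O(h\log K)$ rounds.*

To read this as a formula, let $m_s(\epsilon)$ be the least value of $\max_aE_\eta w_a^2$ over designs and size-$s$ weights that satisfy the bias condition in (2). Bounded learners then need on the order of $m_s(\epsilon)/\epsilon^2$ rounds, up to a factor $\log K$, constant changes in $\epsilon$, and polynomial changes in $s$. Thus $m_s$ is the computational counterpart of the parameter $m$ in [S].

The main step turns an adaptive test into a predictor. An ordinary hybrid argument gives correlation of order $1/h$, and hence a saving of only $1/h^2$ in (1). Tracking the square of the acceptance probability avoids this loss.

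**Lemma 2.** *Suppose a size-$s$ procedure plays $h$ rounds and outputs a bit $\phi$. Suppose $\phi=1$ has probability at least $7/8$ under the reward function $f$, and at most $1/2$ under the function $0$. Let $\bar\eta$ be its expected action frequencies under $0$. Then there is a circuit $g(V)\in[-\frac14,\frac14]$ of size poly such that*
$$E_a[2fg-g^2]\ge0\ \text{ for all }a,\qquad E_{\bar\eta}[2fg-g^2]\ge\frac1{32h}.$$

*Proof.* Let $\mathcal H_t$ consist of the procedure's coins and its first $t$ observations. Let $u_t=u_t(\mathcal H_t)$ be the probability of $\phi=1$ when the remaining rounds are played under $f$. Put
$$D_t(v)=u_t(\mathcal H_{t-1},v,1)-u_t(\mathcal H_{t-1},v,0).$$

Now generate the history under the function $0$, and write $\mathbb E_0$ for expectation. The law of $V_t$ given $\mathcal H_{t-1}$ does not depend on the reward function. Under $0$, the reward $Y_t$ is an independent fair coin. Hence
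$$\mathbb E_0[u_t-u_{t-1}\mid\mathcal H_{t-1}]=-E_{I_t}[fD_t],$$
$$\mathbb E_0[(u_t-u_{t-1})^2\mid\mathcal H_{t-1}]\ge\tfrac14E_{I_t}[D_t^2].$$
The inequality keeps only the variance due to $Y_t$.

Set $g_t=u_{t-1}D_t/4$, so that $D_t^2/4\ge4g_t^2$. Expanding $u_t^2$ gives
$$\mathbb E_0[u_{t-1}^2-u_t^2\mid\mathcal H_{t-1}]\le4E_{I_t}[2fg_t-g_t^2].$$
By Jensen's inequality, $\mathbb E_0u_0^2\ge49/64$. Also $u_h=\phi$, so $\mathbb E_0u_h^2\le1/2$. Summing over $t$,
$$\sum_{t=1}^h\mathbb E_0E_{I_t}[2fg_t-g_t^2]\ge\frac1{16}.\tag{3}$$

It remains to approximate $g_t$ by a small circuit, although $f$ may have none. Let $\xi$ be a table holding an independent outcome $(V,Y)$, drawn under $f$, for every round and action. Such a table completes any partial history. For independent tables $\xi,\xi'$,
$$g_t(v)=\tfrac14\,\mathbb E\Big[\phi(\mathcal H_{t-1};\xi')\big(\phi(\mathcal H_{t-1},v,1;\xi)-\phi(\mathcal H_{t-1},v,0;\xi)\big)\Big].$$

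Replace this expectation by an average of $J$ independent copies, where $J\in[2h,4h)$ is a power of two. The result is unbiased, with pointwise variance at most $1/(16J)$. So the expected value of $E_{I_t}[2fg-g^2]$ falls by at most $1/(32h)$. Fix tables that achieve this, and hard-wire them together with $\mathcal H_{t-1}$. This gives a circuit of size poly.

Let $c_a\ge0$ be the maximum of $E_a[2fg-g^2]$ over circuits of that size with values in $[-\frac14,\frac14]$. We have shown that
$$E_{I_t}[2fg_t-g_t^2]\le c_{I_t}+\frac1{32h}.$$
By (3), $\sum_a\bar\eta_ac_a\ge1/(32h)$. Since $V$ records the action, the $K$ maximizers combine into one circuit. ∎

The next lemma replaces predictors that depend on $f$ by one weight that does not.

**Lemma 3.** *Let $d$ be a linear functional of $f$, and let $\eta$ be a distribution on actions. Suppose every $f\in\mathcal F$ with $d(f)=\epsilon$ admits a size-$s$ circuit $g(V)\in[-\frac12,\frac12]$ satisfying (1). Then some circuit $w$ of size poly satisfies*
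$$\|w\|\le2\epsilon\sqrt h,\qquad |E_\eta[wf]-d(f)|\le2\epsilon\quad\text{for all }f\in\mathcal F.$$

*Proof.* Let $\mathcal W$ be the finite set consisting of $0$ and the functions $\epsilon\sqrt h\,g/\|g\|$, where $g$ is a size-$s$ circuit with $|g|\le\frac12$ and $\|g\|\ge1/h$.

Suppose $d(f)\ge\epsilon$, and put $\lambda=\epsilon/d(f)$. Then $\lambda f\in\mathcal F$, so some $g$ satisfies
$$2\lambda E_\eta[fg]\ge1/h+\|g\|^2\ge2\|g\|/\sqrt h.$$
The left side is at most $\|g\|$, so $\|g\|\ge1/h$. The corresponding $w\in\mathcal W$ has $E_\eta[wf]\ge d(f)$. When $d(f)<\epsilon$, take $w=0$. Thus
$$\max_{f\in\mathcal F}\min_{w\in\mathcal W}\big(d(f)-E_\eta[wf]\big)\le\epsilon.$$
The minimax theorem gives a convex combination $w^*$ of elements of $\mathcal W$ with $d(f)-E_\eta[w^*f]\le\epsilon$ for all $f$. By symmetry of $\mathcal F$, the same bound holds in absolute value.

We sparsify by Maurey's argument. An average $w$ of $h$ independent draws from this combination has $\mathbb E\|w-w^*\|^2\le\epsilon^2$. Fix draws with $\|w-w^*\|\le\epsilon$. The bias is then at most $3\epsilon/2$, and $\|w\|\le\epsilon\sqrt h$.

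Finally, round the $h$ coefficients to within $\epsilon/h$. This changes $w$ pointwise by at most $\epsilon/2$ and gives a circuit of size poly. ∎

**Lemma 4.** *If (2) holds for every action and the true $f$, then Algorithm 1 has simple regret at most $7\epsilon$.*

*Proof.* Each batch average has mean $E_\eta[w_af]$ and variance at most $\epsilon^2/4$. Let $e_a$ be the distance of the median from this mean. If $e_a>x\epsilon$, at least half the batches deviate by that much. For $x\ge1$, Chebyshev's inequality therefore gives
$$\mathrm P\{e_a>x\epsilon\}\le2^B(4x^2)^{-B/2}=x^{-B}.$$
Hence
$$\mathbb E\max_ae_a\le\epsilon\Big(2+K\int_2^\infty x^{-B}\,dx\Big)\le\tfrac52\epsilon.$$
The regret is at most $2(\epsilon+\frac52\epsilon)$. ∎

*Proof of Theorem 1.* For part 1, let $\bar\eta$ be the learner's expected action frequencies under the function $0$. Choose a design $\eta\ge\bar\eta/2$. Neither depends on $f$.

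If $\operatorname{gap}(f)\ge17\epsilon$, the following sets are disjoint:
$$A^+=\{a:\mu_a(f)\ge\max_b\mu_b(f)-8\epsilon\},$$
$$A^-=\{a:\mu_a(f)\le\min_b\mu_b(f)+8\epsilon\}.$$
By Markov's inequality, $\hat a\in A^+$ with probability at least $7/8$ under $f$. Likewise $\hat a\in A^-$ with probability at least $7/8$ under $-f$. Under $0$, one of the two events has probability at most $1/2$.

Apply Lemma 2 to that event, negating $g$ in the case of $-f$. Every action contributes a nonnegative amount, so passing from $\bar\eta$ to $\eta$ loses at most a factor of two. This proves part 1.

Part 2 is Lemma 3 with $d=\mu_a-\mu_1$, since $d(f)=\epsilon$ implies $\operatorname{gap}(f)\ge\epsilon$. Part 3 is Lemma 4. ∎

### 1.2 Consequences

For estimating a single effect from observation alone, there is no logarithmic loss.

**Corollary 5.** *Suppose a size-$s$ estimator sees $h$ rounds of the empty intervention and has $\mathbb E|\hat\mu-\mu_a(f)|\le\epsilon$ for all $f\in\mathcal F$. Then, for some circuit $w$ of size poly, the estimator $\frac1h\sum_tw(V_t)(Y_t-\frac12)$ has root mean squared error at most $48\epsilon$ for all $f\in\mathcal F$.*

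*Proof.* Suppose $\mu_a(f)=8\epsilon$. Then $\hat\mu>0$ with probability at least $7/8$ under $f$, and $\hat\mu<0$ with probability at least $7/8$ under $-f$. One of these events has probability at most $1/2$ under $0$, so Lemma 2 applies.

Lemma 3, with $d=\mu_a$ and parameters $(32h,8\epsilon)$, gives bias at most $16\epsilon$ and variance at most $2048\epsilon^2$. ∎

Theorem 1 also gives learners whenever the reward mechanism is itself a small circuit, however hard that circuit is to learn.

**Corollary 6.** *Suppose $Z$ is observed. Let $\mathcal F$ be the convex hull of the size-$s$ circuits $f(Z)\in[-\frac12,\frac12]$ and their negatives. If a learner of any size has simple regret $\epsilon$ after $h$ rounds on $\mathcal F$, then a learner of size poly has simple regret $O(\epsilon)$ after $O(h\log K)$ rounds.*

*Proof.* The proof of part 1 uses the learner's size only to bound that of $g$. Since $2fg-g^2\le f^2$, it gives a design with $\|f\|^2\ge1/(64h)$ whenever $\operatorname{gap}(f)\ge17\epsilon$.

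Sample $J$ circuits from the convex combination defining $f$, where $J\in[32h,64h)$ is a power of two. For some outcome, their average $g$ has $\|f-g\|^2\le1/(128h)$. Then
$$E_\eta[2fg-g^2]=\|f\|^2-\|f-g\|^2\ge\frac1{128h}.$$
Apply parts 2 and 3. ∎

**Example.** For arbitrary rewards, size can matter even when every variable is observed. Assume $F$ is an efficiently computable permutation of $\{0,1\}^N$ with a hard-core bit $c$, secure against polynomial-size circuits.

Take causes $X_1,\dots,X_N$ that equal $0$ unless set, and independent uniform strings $U_i\in\{0,1\}^N$ and $U_i'\in\{0,1\}^{N+1}$. Let $Z_i=(F(U_i),c(U_i))$ if $X_i=1$, and $Z_i=U_i'$ otherwise. The actions are $do()$, numbered 1, and $do(X_i=1)$.

Put $\chi(y,e)=(-1)^{e+c(F^{-1}(y))}$. Setting $X_i=1$ multiplies the law of $Z$ by $1+\chi(Z_i)$. So the weights $\chi(Z_i)$ are unbiased under $do()$, and an unbounded learner needs only $O(\epsilon^{-2}\log N)$ rounds.

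However, every design gives some $do(X_i=1)$ mass at most $1/N$. The function $f=\chi(Z_i)/2$ has gap $1/2$, and under all other actions it has negligible correlation with every polynomial-size circuit. The saving in (1) is therefore at most $1/(4N)$ plus a negligible term. By Theorem 1, for large $N$, polynomial-size learners need more than $N/32$ rounds to reach regret $1/34$.

### 1.3 Bounding the Bandit Regret

Suppose a size-$s$ learner has cumulative regret at most $\epsilon T$ over $T$ rounds. Recommending its action from a uniform round among the first $2^{\lfloor\log_2T\rfloor}$ gives simple regret at most $2\epsilon$. Hence Weight$(\mathrm{poly},64T,68\epsilon)$ holds.

Conversely, under Weight$(s,h,\epsilon)$, running Algorithm 1 and committing gives cumulative regret at most $Bh+7\epsilon T$. These bounds determine the horizon needed for average regret $O(\epsilon)$ up to a factor $O(\epsilon^{-1}\log K)$. We do not prove a sharper characterization of cumulative regret.

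## 2 Generalizing to a Model Given as Input

Corollary 6 says that small weights exist for efficiently computable rewards. We now ask whether they can be found. From here on, $n$ is an asymptotic size parameter. Polynomials may depend on all stated constants and circuit families.

A *generator* is a polynomial-size randomized circuit family that outputs a pair $(M,r)$.

- The model $M$ lists $K=K(n)$ circuits. The $a$th samples $Z$ from its law $P_a$, and action 1 is $do()$.
- The circuit $r(Z)\in[0,1]$ is the reward probability, and $f=r-\frac12$.

The generator has *overlap $m$* if always $P_a\le mP_1$ for every $a$. A learner is a polynomial-size circuit family that receives $M$, but not $r$, and observes $Z$ and $Y$. Its regret is averaged over the generator.

An *infinitely-often public-key encryption scheme* consists of polynomial-size randomized circuit families that generate keys, encrypt a bit, and decrypt with negligible error. Along some infinite set of $n$, every polynomial-size family given the public key must have negligible advantage in distinguishing encryptions of $0$ and $1$.

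If no such scheme exists, every correct scheme is broken with inverse-polynomial advantage by a polynomial-size family for all large $n$. Otherwise we could choose increasing $n_c$ at which size $n_c^c$ cannot achieve advantage $n_c^{-c}$, and the scheme would be secure along $\{n_c\}$.

**Theorem 7.**

1. *Suppose infinitely-often public-key encryption does not exist. Fix constants $m\ge2$ and $\epsilon\in(0,1)$. Every generator with overlap $m$ has a polynomial-size learner that only observes, uses $O(m\epsilon^{-2}\log K)$ rounds, and has simple regret at most $\epsilon$ for all large $n$.*
2. *Suppose it exists. Then some generator with overlap $2$ and $K=n+1$ has the following property. Every polynomial-size learner using at most $n$ rounds has simple regret at least $1/8$, for all large $n$ in an infinite set.*

For a distribution of pairs $(Z,A)$ with $A\in\{0,1\}$, define the logistic loss
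$$L(\theta)=\mathbb E\big[\ln(1+e^{\theta(Z)})-A\theta(Z)\big].$$

Below, reals are computed to $n$ bits. Bounded expectations are estimated by simulation, to inverse-polynomial accuracy and with negligible failure probability. The inequalities leave room for these errors.

We use the leftover hash lemma in the following form. Suppose $A\in\mathbb F_2^\ell$ takes each value with probability at most $\alpha$, apart from values of total mass $\rho$. If $G$ is a uniform $k\times\ell$ binary matrix, then $(G,GA)$ is within $\rho+\frac12\sqrt{2^k\alpha}$ of uniform in total variation.

**Lemma 8.** *Suppose infinitely-often public-key encryption does not exist. Fix constants $b,\gamma>0$ and a polynomial $p$. Suppose a polynomial-size randomized family outputs*

- *a public string $x$, which includes a circuit sampling pairs $(Z,A)$ and a number $H\in[0,b+1]$, and*
- *a secret circuit $\theta^*$ with $|\theta^*|\le b$ and, except with negligible probability, $L(\theta^*)\le H$.*

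*Then a polynomial-size randomized family, given only $x$, outputs a list of circuits containing some $\theta$ with $L(\theta)\le H+\gamma$. It fails with probability at most $1/p(n)$ for all large $n$.*

*Proof.* We build an encryption scheme and turn an attack on it into a predictor.

*The scheme.* Let $\nu=np(n)$, $\ell=\lceil C\log n\rceil$ and $k=\lceil\ell(H+\gamma/4)/\ln2\rceil$. A *block* for $x$ draws $\ell$ pairs $(Z_j,A_j)$, a uniform $G\in\mathbb F_2^{k\times\ell}$ and a uniform $u\in\mathbb F_2^\ell$. With $\mathbf A=(A_1,\dots,A_\ell)$, its message is $(Z_{1:\ell},G,G\mathbf A,u)$ and its key bit is $\langle u,\mathbf A\rangle$.

The holder of $\theta^*$ lists the strings that have likelihood at least $e^{-\ell(H+\gamma/8)}$ under the log-odds $\theta^*(Z_j)$. She selects one with the right hash. By Hoeffding's inequality, $\mathbf A$ is listed except with probability $e^{-\Omega(\ell)}$. At most $e^{\ell(H+\gamma/8)}$ strings are listed, so a wrong one has the right hash with probability at most $e^{-\ell\gamma/8}$. For a large enough constant $C$, her error is at most $1/(8n\nu)$. Enumerating the $2^\ell$ strings takes polynomial time.

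The public key is $\nu$ independent strings $x_1,\dots,x_\nu$. To encrypt, send $n$ blocks for each $x_i$, together with the plaintext XORed with all the key bits. For all but a negligible fraction of keys, decryption errs with probability at most $1/8$. Repeating the encryption $n$ times and taking a majority makes the error negligible.

By assumption this scheme is broken. A hybrid argument over the repetitions breaks a single encryption. Let $\kappa_i$ be the XOR of the key bits for $x_i$. Then some polynomial-size circuit $D\in\{\pm1\}$, given the public key and the block messages, satisfies
$$\mathbb E\big[D\cdot(-1)^{\kappa_1+\dots+\kappa_\nu}\big]\ge\delta,$$
where $\delta$ is inverse-polynomial.

*The attack works for almost every $x$.* Let $o$ denote the public strings, messages and key bits at all positions other than $i$. Let $c_i(x,o)$ be the expectation above, conditioned on $x_i=x$ and on $o$. Call $x$ *resistant* if $\mathbb E_o|c_i(x,o)|<\delta/(2\nu)$ for every $i$, and let $\rho$ be the probability of this.

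Splitting the expectation according to the first resistant position gives
$$\delta\le(1-\rho)^\nu+\delta/2.$$
Hence $\rho\le\ln(2/\delta)/\nu\le1/(2p(n))$ for large $n$.

Fix a non-resistant $x$, and put $\delta'=\delta/(4\nu)$. For some $i$, a random $o$ has $|c_i(x,o)|\ge\delta'$ with probability at least $\delta'$. Sample polynomially many $o$ for every $i$, and try both signs. Except with negligible probability, one resulting circuit $D'$ has correlation at least $\delta'$ with $(-1)^\kappa$, given the messages of $n$ blocks for $x$. Here $\kappa$ is the XOR of their key bits. We run the next step for every candidate and analyze it for $D'$.

*Boosting.* Maintain a circuit $\pi(Z)\in[0,1]$, initially $\frac12$. A *simulated pair* is $(Z,\tilde A)$ with $\tilde A\sim\mathrm{Bernoulli}(\pi(Z))$. Let $\operatorname{Ent}(\pi)$ be the conditional entropy of $\tilde A$ given $Z$, in nats.

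Fix a constant $\tau\in(0,\frac14]$ with $-\ln(1-\tau)\le\gamma/4$. Let $\theta_\pi$ be the log-odds of $\pi$ after clipping $\pi$ to $[\tau,1-\tau]$. Let $\zeta$ be a power of two in $(\delta'/(32n\ell),\,\delta'/(16n\ell)]$.

We claim that, if $L(\theta_\pi)>H+\gamma$, we can find a circuit $\psi(Z)\in[-1,1]$ with
$$\mathbb E[(A-\pi)\psi]\ge\zeta.\tag{4}$$

Suppose first that $\operatorname{Ent}(\pi)\le H+\gamma/2$. Clipping adds at most $\gamma/4$ to the loss on simulated pairs, so that loss is at most $H+3\gamma/4$. The real loss exceeds it by $\mathbb E[(\pi-A)\theta_\pi]$, which is therefore more than $\gamma/4$. Thus $\psi=-\theta_\pi/\ln(1/\tau)$ has constant correlation.

Suppose instead that $\operatorname{Ent}(\pi)>H+\gamma/2$. In a block of simulated pairs, the variables $-\ln \mathrm P(\tilde A_j\mid Z_j)$ are independent, with mean $\operatorname{Ent}(\pi)$ and variance at most 2. By Chebyshev's inequality,
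$$\mathrm P(\tilde{\mathbf A}\mid Z_{1:\ell})\le e^{-\ell(H+3\gamma/8)}$$
except with probability $O(1/\ell)$. Apply the leftover hash lemma to the $k+1$ rows of $(G,u)$, conditionally on $Z_{1:\ell}$. It shows that
$$\mathbb E\,\big|\mathbb E[(-1)^{\text{key bit}}\mid\text{message}]\big|\le\tfrac12$$
for large $n$. These quantities multiply over independent blocks. So $D'$ has correlation at most $2^{-n}$ with $(-1)^\kappa$ on simulated pairs.

Now pass from simulated to real pairs one at a time. Choose one of the $n\ell$ positions uniformly, and sample and fix everything else according to the corresponding hybrid. Then $D'\cdot(-1)^\kappa$ becomes a function $\Phi(z,a)$ of the remaining pair. For $\psi=\frac12(\Phi(\cdot,1)-\Phi(\cdot,0))$, the average of $\mathbb E[(A-\pi)\psi]$ over these choices is at least
$$\frac{\delta'-2^{-n}}{2n\ell}\ge4\zeta.$$
So a random choice has correlation at least $2\zeta$ with probability at least $2\zeta$.

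We need not know which case holds. Form the first test and polynomially many of the second kind, estimate their correlations to within $\zeta/2$, and take the best. This proves (4).

Replace $\pi$ by $\pi+\zeta\psi$, clipped to $[0,1]$. Under (4), this lowers $\mathbb E(A-\pi)^2$ by at least $\zeta^2$. Therefore one of the first $\zeta^{-2}$ iterates has $L(\theta_\pi)\le H+\gamma$.

Each step adds only polynomially many gates. The first test reuses the output of $\pi$, and tests of the second kind contain only $D'$ and fixed samples. Output every $\theta_\pi$. ∎

We apply Lemma 8 to the problem of telling an action from pure observation. Given $(M,a)$, let $A$ be a fair bit. Draw $Z$ from $P_1$ if $A=0$, and from $P'=(P_1+P_a)/2$ if $A=1$. Set
$$b=\ln m,\qquad\beta=\frac{\epsilon}{32},\qquad\gamma=\frac{\beta^2}{40m^2},\qquad J=\Big\lceil\frac{2m}{\beta\gamma}\Big\rceil.$$
The optimal log-odds $\ln(P'/P_1)$ lies in $[-b,b]$. By convexity, clipping any $\theta$ to this interval cannot increase its loss.

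> **Algorithm 2: Computing the weights**
>
> Input: the model $M$. The circuits $\mathcal E_j$ are constructed in the proof below.
>
> 1. For each action $a$, start from $\theta_0=0$. For $j=0,\dots,J-1$:
>    - Run $\mathcal E_j(M,a,\theta_j,H)$ for every multiple $H$ of $\gamma$ in $[0,b+1]$.
>    - Clip the outputs to $[-b,b]$.
>    - Among them and $\theta_j$, let $\theta_{j+1}$ have the least estimated loss.
> 2. For each $a$, set $W=\frac1J\sum_{j<J}e^{\theta_j}$ and $w_a=2(W-1)$.
> 3. Run Algorithm 1 with the design $do()$ and $h=\lceil640m/\epsilon^2\rceil$.

*Proof of Theorem 7, part 1.* For $|\theta|\le b$ and $y\in\{f,1\}$, put
$$\Delta_y(\theta)=E_{P'}[y]-E_1[e^\theta y].$$
Call $\theta$ *biased* if $|\Delta_y(\theta)|\ge\beta$ for some $y$.

The derivative of $L$ in the direction $y(1+e^\theta)$ is $-\Delta_y(\theta)/2$. This direction is bounded by $2m$, and the pointwise loss has second derivative at most $1/4$. Hence
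$$L\big(\theta+cy(1+e^\theta)\big)\le L(\theta)-c\Delta_y(\theta)/2+c^2m^2/2.$$
If $\theta$ is biased, one of the four choices $y\in\{f,1\}$, $c=\pm\beta/(2m^2)$ lowers the loss by at least $\beta^2/(8m^2)=5\gamma$.

Define $\mathcal E_j$ inductively, using the following experiment.

1. Draw $(M,r)$ and a uniform action $a$.
2. Compute $\theta_j$ using $\mathcal E_0,\dots,\mathcal E_{j-1}$.
3. Using $r$, form the four modifications above and clip them. Let $\theta^*$ be the one with least estimated loss.
4. Estimate a multiple $H$ of $\gamma$ with $L(\theta^*)\le H\le L(\theta^*)+2\gamma$, and publish $(M,a,\theta_j,H)$.

Let $\mathcal E_j$ be the family supplied by Lemma 8 with $p=nK$. Since $J$ is constant, Algorithm 2 has polynomial size.

The algorithm tries every $H$, including the one this experiment would publish. By a union bound, with probability $1-J/n-o(1)$ the lemma succeeds for every $a$ and $j$. On this event, a biased $\theta_j$ has
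$$L(\theta_{j+1})\le L(\theta_j)-5\gamma+2\gamma+\gamma+o(1)\le L(\theta_j)-\gamma.$$
In every other step the loss increases by at most $o(1)$. As $L(\theta_0)=\ln2$, at most $1/\gamma$ iterates are biased.

Always $|\Delta_y|\le2m$. Averaging over $j$ therefore gives
$$|E_{P'}[y]-E_1[Wy]|\le\beta+\frac{2m}{\gamma J}\le2\beta.$$
Taking $y=f$ shows that $w_a$ has bias at most $4\beta=\epsilon/8$ for $\mu_a-\mu_1$. Taking $y=1$ gives $E_1W\le2$. Since $W\le m$,
$$E_1w_a^2\le4(2m+1)\le10m\le(\epsilon/8)^2h.$$
By Lemma 4, the simple regret is at most $7\epsilon/8+o(1)$. ∎

*Proof of Theorem 7, part 2.* Use the balanced parallel bandit, with causes recorded only in encrypted form. Generate a key pair and a uniform index $i^*\in\{1,\dots,n\}$. Let $X_1,\dots,X_n$ be hidden fair bits, and put
$$Z_i=\mathrm{Enc}(X_i),\qquad r(Z)=\tfrac14+\tfrac12\mathrm{Dec}(Z_{i^*}).$$
The actions are $do()$ and $do(X_i=1)$, so the overlap is 2. The model $M$ contains only the public key. With probability $1-o(1)$ over the keys, $do(X_{i^*}=1)$ is better than every other action by $\frac14-o(1)$.

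By correctness, we may generate each reward from $X_{i^*}$ instead of its decryption. The interaction can then be simulated without the secret key. By security, along the infinite set of $n$, we may next replace every ciphertext by an encryption of $0$. Both changes alter the probability of recommending the best action negligibly.

What remains is an ordinary bandit, with mean $3/4$ at one action and $1/2$ elsewhere. Compare it with the bandit whose means are all $1/2$. Each play of the best action contributes $\frac12\ln\frac43<0.15$ to the relative entropy. With at most $n$ rounds, Pinsker's and Jensen's inequalities bound the success probability, averaged over $i^*$, by
$$1/n+\sqrt{0.075}<1/n+0.28.$$
The simple regret is therefore at least $1/8$ for large $n$ in the set. ∎

The degree of the polynomial in part 1 depends on $m$, $\epsilon$ and the generator. We do not know whether the equivalence extends to growing overlap or vanishing accuracy.

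## References

[S] Untitled working manuscript on the parallel causal bandit (the source of this paper).

I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1978.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

H. Drazkowski, W.-C. Lee, F. Orabona and Y. Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.

K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

S. Gal and C. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis*, 1980.

N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774, 2024.

I. Haitner, K. Nissim, E. Omri, R. Shaltiel and J. Silbak. Computational two-party correlation: a dichotomy for key-agreement protocols. FOCS, 2018.

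T. Holenstein and R. Renner. One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption. CRYPTO, 2005.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

M. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold. Universal adaptability. *PNAS*, 2022.

F. Lattimore, T. Lattimore and M. Reid. Causal bandits: learning good interventions via causal inference. NeurIPS, 2016.

Y. Lu, A. Meisami, A. Tewari and Z. Yan. Regret analysis of bandit problems with causal background knowledge. UAI, 2020.

C. Marcussen, A. Putterman and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC, 2025.

R. Sen, K. Shanmugam, A. Dimakis and S. Shakkottai. Identifying best interventions through online importance sampling. ICML, 2017.

L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

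S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC, 2012.
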